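# Equilibrium Smoothing: A Universal Stabilizer for Decision-focused Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused federated learning needs clients with nearly the same optimization problem to receive nearly the same decision. Linear programs violate this requirement, and FedRSPO+ restores it with a quadratic regularizer when costs are bounded in Euclidean norm. We determine when it can be restored at all: for arbitrary cost sets, by any method, and uniformly in the dimension. We prove that the smallest decision gap that survives as heterogeneity tends to zero **equals** the largest mean jump of reversible Markov chains in the decision space whose drift tends to zero. Whenever this number is zero, a variational inequality with one monotone operator, shared by all clients, is stable with arbitrarily small bias. Such equilibrium rules are therefore universal, whereas convex regularizers are not. We then show that every semialgebraic cost model, and every fixed ReLU or sigmoid network, admits a rule whose stability is independent of the number of items. In contrast, there are cost models of VC dimension at most four for which no rule improves on the full diameter.

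## 1 Introduction

In decision-focused learning, a predictor is judged by the decision it induces in a problem $\min_{w\in S}c^\top w$ [1]. In the federated version, both $c$ and $S$ vary across clients. Ziliaskopoulos and Vinel [2] showed that the SPO+ losses of two almost identical clients can differ by a term proportional to the diameter of $S$, because the optimizer can switch vertices. Ziliaskopoulos, Vinel and Wang [3] removed this term by using the projection $\Pi_S(-c/\lambda)$ as the decision.

Their guarantee is Euclidean. If each of $d$ items has a price in $[0,1]$, the cost vector can have Euclidean norm $\sqrt d$, and the guarantee deteriorates as items are added. One may then try another regularizer, a randomized solver, or coordination through the server. This raises two questions. For which cost structures can the diameter term be removed? When it can be, what mechanism removes it?

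We answer both. Our contributions are the following:

- **An exact formula for the irreducible term.** The best possible gap at vanishing heterogeneity equals a probabilistic quantity $\Lambda(0+)$ whose definition involves no clients or feasible sets (Theorem 1).
- **A universal mechanism.** If any rule is stable, then so is a rule that solves a monotone variational inequality (Theorem 2). This also decides when SPO+ can be repaired by changing its reference decision (Corollary 1).
- **Stability for all tame cost models.** We prove $\Lambda(0+)=0$ for every bounded cost model definable in an o-minimal structure (Theorem 3). Regularizers cannot achieve this, and finite VC dimension does not imply it (Propositions 2 and 3).

## 2 Related Work

**Smoothing and Stable Selection.** Quadratic smoothing of decision layers was used in [4], and its federated analysis is due to [3]. Choosing a point continuously from a convex set is a classical problem. No selector has a dimension-free Lipschitz constant [5], but uniformly continuous selectors exist on bounded families under uniform convexity or conditions of normal-structure type [6]. These are sufficient conditions, and we know of no earlier characterization. Martínez-Rubio and Guzmán [7] study the movement of selectors along nested sets and bound it below by the sequential fat-shattering dimension. That dimension is unbounded for thresholds, which Theorem 3 covers, so their problem differs from ours. The model for our universality question is the theorem of Srebro, Sridharan and Tewari [8] that mirror descent with a suitable regularizer is nearly optimal in online learning.

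**Monotone Operators and Reversible Chains.** Regularization by a monotone operator goes back to Browder [9], and Proposition 1 is a standard sensitivity estimate; compare [10]. Dualities between monotone maps and symmetric couplings appear in [11]. The condition $\Lambda(0+)=0$ is a Liouville property, while stable selection resembles amenability. For groups, the first implies the second but the converse fails [12]. The main step here is to prove the converse for decision problems. It uses tree-indexed Markov chains [13], a mass-transport symmetry [14] and an energy-increment argument. The one-dimensional case of Theorem 3 is a relative of a result of Deroin, Kleptsyn, Navas and Parwani [15, Lemma 4.1]: irreducible symmetric random walks by increasing homeomorphisms of the line have no stationary probability measure.

## 3 Method

We first fix notation and assumptions. Proofs are deferred to the Appendix. A *geometry* is a pair $G=(W,\mathcal C)$ of subsets of some $\mathbb R^d$ satisfying the following.

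**Assumption 1 (Convex decisions).** The decision space $W$ and all feasible sets $S\subseteq W$ are nonempty, compact and convex.

**Assumption 2 (Bounded costs).** The set $\mathcal C$ of true and predicted costs is nonempty, compact, convex and symmetric about $0$. It is scaled so that $c^\top(x-y)\le1$ for all $c\in\mathcal C$ and $x,y\in W$.

We compare decisions by the largest cost difference between them, that is, in the seminorm $\|w\|=\max_{c\in\mathcal C}c^\top w$. Thus $W$ has diameter at most $1$. Let $d_H$ be the associated Hausdorff distance. A *client* is a pair $(c,S)$, and the *heterogeneity* of two clients is
$$H=d_H(S,S')+\max_{x,y\in W}(c-c')^\top(x-y).$$

A *rule* is any map $(c,S)\mapsto w(c,S)\in S$. It has *bias* at most $\lambda$ if always $c^\top w(c,S)\le\min_{v\in S}c^\top v+\lambda$. We take $0<\lambda\le1$. The value $\lambda=1$ imposes no restriction.

Let $\mathcal G$ be any class of geometries, typically of unbounded dimension. Its optimal stability is
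$$\omega_\lambda(\delta)=\sup_{G\in\mathcal G}\ \inf_{\text{rules of bias}\le\lambda}\ \sup_{H\le\delta}\|w(c,S)-w(c',S')\|.$$
The limit $\omega_\lambda(0+)$ is the *irreducible term*: the gap that no method removes uniformly over $\mathcal G$.

### 3.1 The Irreducible Term

An *exchangeable pair* in $G$ is a finitely supported random pair $(X,Y)\in W^2$ with the same law as $(Y,X)$. Equivalently, it is one step of a stationary reversible chain. Its *drift* is $\mathbb E\|\mathbb E[Y\mid X]-X\|$. Define
$$\Lambda(\eta)=\sup\big\{\mathbb E\|Y-X\| : (X,Y)\text{ is an exchangeable pair in some }G\in\mathcal G\text{ with drift}\le\eta\big\}.$$

**Theorem 1 (The irreducible term).** *For every class $\mathcal G$ and every $\lambda\in(0,1]$,*
$$\boxed{\ \omega_\lambda(0+)=\Lambda(0+).\ }$$
*More precisely, for all $\delta,\eta>0$ and all integers $M\ge3$,*
$$\omega_\lambda(\delta)\le\Lambda(\eta)+\frac{2\delta}{\lambda\eta},\tag{1}$$
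$$\omega_\lambda(1/M)\ge\Lambda(\eta_M)-\frac5M,\qquad \eta_M=(4M)^{-3M^{M+2}-1}.\tag{2}$$

**Remark 1 (Scope of the lower bound).** The proof of (2) constructs finite federations of polyhedral clients with a common cost vector, chosen independently of the rule. It therefore applies even when a server sees every client's problem and assigns all decisions jointly. It extends to randomized rules by taking means.

**Example 1 (The two extremes).** Let $\mathcal C$ be the Euclidean unit ball and $x_0\in W$. Exchangeability gives $\mathbb E\|Y-X\|^2=2\,\mathbb E\,(X-x_0)^\top(X-\mathbb E[Y\mid X])$, so $\Lambda(\eta)\le\sqrt{2\eta}$.

Now let $W=[0,1]^d$ and let $\mathcal C$ be the $\ell_1$ ball. Flipping a random coordinate of a uniform vertex gives jump $1$ and drift $1/d$. Hence the class of cubes has irreducible term $1$.

### 3.2 Equilibrium Smoothing

Let $T:W\to\mathcal C$ be continuous. We view $T(w)$ as a surcharge that depends on the decision. The *equilibrium rule* assigns to $(c,S)$ any $w\in S$ that is optimal under its own surcharge:
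$$\big(c+\lambda T(w)\big)^\top(v-w)\ge0\quad\text{for all }v\in S.\tag{3}$$
The operator is *monotone* if $(T(x)-T(y))^\top(x-y)\ge0$ for all $x,y\in W$. Gradients of convex functions give regularized decisions, and $T(w)=w$ gives the projection used in [3]. We do not require $T$ to be a gradient.

**Proposition 1 (Characteristics of the equilibrium rule).** *Problem (3) has a solution, and every solution has bias at most $\lambda$. Solutions $w,w'$ for clients of heterogeneity $H$ satisfy*
$$(T(w)-T(w'))^\top(w-w')\le 4H/\lambda.\tag{4}$$

**Theorem 2 (Universality).** *For each $G\in\mathcal G$ and $\eta>0$ there is a continuous monotone $T:W\to\mathcal C$ whose equilibrium decisions satisfy, for every $\lambda$,*
$$H\le\lambda\eta/2\quad\Longrightarrow\quad\|w-w'\|\le5\big(\Lambda(\eta)+\eta\big).\tag{5}$$
*Moreover, the following are equivalent.*

1. *Stable rules exist when bias is ignored: $\omega_1(0+)=0$.*
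2. *$\Lambda(0+)=0$.*
3. *There is a function $\rho:(0,\infty)\to(0,\infty)$ such that each $G\in\mathcal G$ has a continuous monotone $T:W\to\mathcal C$ with $(T(x)-T(y))^\top(x-y)\ge\rho(\varepsilon)$ whenever $\|x-y\|\ge\varepsilon$.*

Under condition 3, a single operator serves all clients, biases and accuracies: by (4), decisions are within $\varepsilon$ once $H<\lambda\rho(\varepsilon)/4$. In the Euclidean case, (5) recovers the $\sqrt{\delta/\lambda}$ dependence on feasible-set heterogeneity found in [3].

For a rule $w$, define the surrogate
$$\ell_w(c,\hat c;S)=\max_{v\in S}\,(c-2\hat c)^\top\big(v-w(c,S)\big).$$
It equals SPO+ when the rule solves the linear program exactly.

**Corollary 1 (Loss discrepancy under heterogeneity).** *Let $w$ have bias at most $\lambda$. Then $\ell_w$ is nonnegative, convex in $\hat c$, and at most $\lambda$ at $\hat c=c$. Every minimizer $\hat w$ of $\hat c^\top v$ over $S$ has regret at most $\ell_w+\lambda$. For two clients with decisions $w,w'$,*
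$$2\|w-w'\|-3H\ \le\ \sup_{\hat c\in\mathcal C}\big|\ell_w(c,\hat c;S)-\ell_w(c',\hat c;S')\big|\ \le\ 3\|w-w'\|+3H.$$
*Hence the rule can be chosen so that this discrepancy tends to zero with $H$, uniformly over $\mathcal G$, if and only if $\Lambda(0+)=0$.*

## 4 Case Studies

We apply the criterion to resource allocation. Let $I$ be a finite set of items and $\mathcal F$ a family of $[0,1]$-valued cost functions on them. In the geometry $G(I,\mathcal F)$, the space $W$ is the probability simplex on $I$, and $\mathcal C$ is the closed convex hull of $\pm\mathcal F$. Clients may impose arbitrary convex constraints.

### 4.1 Tame Cost Models

Suppose an item with features $z\in\mathbb R^k$ costs $\varphi(a,z)\in[0,1]$, where $a\in\mathbb R^p$ collects model weights and covariates. Call $\varphi$ *tame* if it is definable in an o-minimal expansion of the real field [16]. Semialgebraic functions are tame. By Wilkie's theorem [17], so is every fixed network of ReLU, sigmoid and softmax units, with no bound on its weights.

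**Theorem 3 (Tame costs are stable).** *For every tame $\varphi$, the class of geometries $G(I,\{\varphi(a,\cdot):a\in\mathbb R^p\})$, over all finite $I\subset\mathbb R^k$, has $\Lambda(0+)=0$. It therefore has monotone equilibrium rules whose stability depends only on $\varphi$ and $H/\lambda$.*

### 4.2 Energy Scheduling

The simplest tame model already requires an operator that is not a gradient. Let $I=\{1,\dots,d\}$ index time slots, and let $\mathcal F$ consist of the indicators of $\{j\ge t\}$ for $t\in I$. Then $\mathcal C$ is the set of price curves with $|c_1|+\sum_j|c_{j+1}-c_j|\le1$. Writing $F_j=w_1+\dots+w_j$ for cumulative consumption, with $F_0=0$, we have $\|w-w'\|=\max_j|F_j-F'_j|$.

**Proposition 2 (Regularizers are not universal).**

*(a) The operator $T(w)_j=-\frac13(F_{j-1}^2+F_{j-1}F_j+F_j^2)$ is monotone and gives $\|w-w'\|\le(12H/\lambda)^{1/3}$ for every $d$.*

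*(b) Let $d=2^n$ with $n\ge4$, and let $\Psi$ be continuous and strictly convex on $W$. There are two segments in $W$, at Hausdorff distance at most $1/(3n)$, on which the minimizers of $\Psi$ are at least $1/12$ apart.*

Part (b) covers a linear cost plus any continuous strictly convex regularizer, of any strength.

### 4.3 Facility Location

Let the items be the vertices of a graph. For adjacent $u,v$, define the catchment area
$$A_{uv}=\{x:\operatorname{dist}(x,v)<\operatorname{dist}(x,u),\ \operatorname{dist}(x,v)\le m\},$$
and let $\mathcal F$ consist of the indicators of these sets.

**Proposition 3 (Learnability is necessary but not sufficient).** *Consider all $m\ge1$ and all finite connected regular graphs of degree at least $3$ and girth greater than $6m+1$. Each family $\mathcal F$ has VC dimension at most $4$, yet this class has $\Lambda(0+)=1$. Every class of set systems with unbounded VC dimension also has $\Lambda(0+)=1$.*

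## 5 Conclusions

The gap between nearly identical clients can be removed exactly when reversible chains with small drift must have small jumps. In every such case, a shared monotone operator removes it. The projection in FedRSPO+ is the Euclidean instance of this mechanism, and the general form reaches all tame cost models.

**Limitations.** The identity in Theorem 1 is exact, but the conversion of scales in (2) is doubly exponential. Whether it can be made polynomial is open. The general operator comes from a duality argument and may be hard to compute, and the proof of Theorem 3 gives a very slow rate. Corollary 1 controls loss values. We make no claim about the convergence of federated training or about empirical performance.

## Appendix: Proofs and Derivations

### A.1 Proofs of Proposition 1 and Corollary 1

**Proposition 1.** A variational inequality with a continuous operator on a nonempty compact convex subset of $\mathbb R^d$ has a solution [18]. For $v\in S$, (3) gives $c^\top(w-v)\le\lambda T(w)^\top(v-w)\le\lambda$, which is the bias bound.

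Applying (3) to a point of $S$ nearest to $w'$, and then exchanging the clients, gives
$$(c+\lambda T(w))^\top(w'-w)\ge-2d_H(S,S'),\qquad(c'+\lambda T(w'))^\top(w-w')\ge-2d_H(S,S').$$
Adding them yields
$$\lambda(T(w)-T(w'))^\top(w-w')\le4d_H(S,S')+(c-c')^\top(w'-w)\le4H.\qquad∎$$

**Corollary 1.** The first three properties follow from the definition. Taking $v=\hat w$ gives
$$\ell_w\ge c^\top(\hat w-w)+2\hat c^\top(w-\hat w)\ge c^\top\hat w-\min_{v\in S}c^\top v-\lambda.$$

In the second client's loss, replace $c'$ by $c$ and then $S'$ by $S$, keeping $w'$ fixed. This changes it by at most $3H$. So the loss difference is within $3H$ of $(c-2\hat c)^\top(w'-w)$. For any $u$,
$$\sup_{\hat c\in\mathcal C}|(c-2\hat c)^\top u|=|c^\top u|+2\|u\|\in\big[2\|u\|,3\|u\|\big].$$
This proves the two-sided bound. The last claim follows from Theorems 1 and 2. ∎

### A.2 Proof of Theorem 1: Upper Bound

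**Lemma 1 (Duality).** *Let $g:[0,\infty)\to\mathbb R$ be lower semicontinuous. Suppose every exchangeable pair in $G$ has drift at least $\mathbb E\,g(\|Y-X\|)$. Then for each $\tau\in(0,1)$ there is a continuous $T:W\to\mathcal C$ with*
$$(1-\tau)\,(T(x)-T(y))^\top(x-y)\ge2g\big((1-\tau)\|x-y\|\big)\quad\text{for all }x,y\in W.$$

*Proof.* **Step 1: Finite sets.** Fix a finite $F\subset W$. For $T\in\mathcal C^F$ and a symmetric probability $q$ on $F^2$, put
$$\Phi(T,q)=\mathbb E_q\big[(T(X)-T(Y))^\top(X-Y)-2g(\|X-Y\|)\big].$$
By symmetry, the first term has mean $2\,\mathbb E_q\,T(X)^\top(X-\mathbb E[Y\mid X])$. Its maximum over $T$ is twice the drift, so $\max_T\Phi(T,q)\ge0$ for every $q$.

The minimax theorem gives one $T$ with $\Phi(T,q)\ge0$ for all $q$. Taking $q$ uniform on $\{(x,y),(y,x)\}$ shows
$$(T(x)-T(y))^\top(x-y)\ge2g(\|x-y\|)\quad\text{on }F.\tag{6}$$
By compactness of $\mathcal C^W$, some map satisfies (6) on all of $W$.

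**Step 2: Continuity.** By lower semicontinuity, (6) persists on the closure of that map's graph. This closure is compact. Choosing the lexicographically least point of each fiber gives a Borel map $T_0$ satisfying (6).

Let $\xi$ be uniform on $W$ with respect to Lebesgue measure on its affine hull, and set
$$T(x)=\mathbb E\,T_0\big((1-\tau)x+\tau\xi\big)\in\mathcal C.$$
The law of the argument is continuous in $x$ in total variation, so $T$ is continuous. Apply (6) to $(1-\tau)x+\tau\xi$ and $(1-\tau)y+\tau\xi$, and take expectations. ∎

To prove (1), take $g(r)=\eta(r-\Lambda(\eta))$. If the drift is at most $\eta$, then $\mathbb Eg\le0$. Otherwise $\mathbb Eg\le\eta$, which is below the drift. So Lemma 1 applies. By Proposition 1, the resulting equilibrium rule has bias at most $\lambda$, and for $H\le\delta$,
$$2\eta\big((1-\tau)\|w-w'\|-\Lambda(\eta)\big)\le4\delta/\lambda.$$
Letting $\tau\to0$ gives (1). ∎

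### A.3 Proof of Theorem 1: Lower Bound

A *$\theta$-walk* consists of a stationary reversible Markov chain $(Z_t)_{t\in\mathbb Z}$ on a finite set $\Omega$, with kernel $P$, and a map $f:\Omega\to W$ such that $Pf-f$ takes values in $\theta(W-W)$. We write $f_t=f(Z_t)$.

A *test vector* is an $h\in\mathbb R^d$ with $|h^\top(x-y)|\le1$ for all $x,y\in W$. Since $W-W$ is convex, every test vector satisfies
$$|h^\top(P^nf-f)|\le n\theta\quad\text{on }\Omega.\tag{7}$$

**Lemma 2 (Uniform drift).** *Given an exchangeable pair of drift at most $\eta$ and an integer $m\ge1$, there is a $(1/m)$-walk with $\mathbb E\|f_1-f_0\|\ge\mathbb E\|Y-X\|-m\eta$.*

*Proof.* Let $P$ be the kernel of $Y$ given $X$ on the support $\Omega$ of $X$, and let $\iota:\Omega\to W$ be the inclusion. Put $f=\frac1m\sum_{t=0}^{m-1}P^t\iota$. Then $Pf-f=(P^m\iota-\iota)/m$. Jensen's inequality and stationarity give $\mathbb E\|P^t\iota-\iota\|\le t\eta$. Hence $\mathbb E\|f-\iota\|\le m\eta/2$, and the triangle inequality finishes the proof. ∎

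**Lemma 3 (Quiet window).** *Let $R\ge2$ and $J\ge1$ be integers, and consider a $\theta$-walk with $\theta\le R^{-J}$. Let $h_1,\dots,h_N$ be test vectors that are functions of $(Z_{-1},Z_0)$. There is $n\in\{1,R,\dots,R^{J-1}\}$ such that*
$$\sum_{l=1}^N\mathbb E\big[(h_l^\top(f_t-f_n))^2\big]\le3N/J\quad\text{for all }n\le t\le Rn.$$

*Proof.* For one test vector $h$, let $U_t=h^\top f_t-\min_{w\in W}h^\top w\in[0,1]$, and let $V_t=\mathbb EU_t^2+2t\theta$. For $0\le s\le t$, the Markov property and (7) give
$$\mathbb E(U_t-U_s)^2=\mathbb EU_t^2-\mathbb EU_s^2-2\,\mathbb E[U_s(U_t-U_s)]\le V_t-V_s.$$
Thus $V_t$ is nondecreasing, and it lies in $[0,3]$ for $0\le t\le R^J$. The sum of the $N$ such functions increases by at most $3N/J$ on one of the $J$ intervals $[R^j,R^{j+1}]$. ∎

We now turn a walk into a federation. Set $R=4M$, $J=3M^{M+2}$ and $m=R^J$, so that $\eta_M=1/(4Mm)$. Fix a geometry, an exchangeable pair $(X,Y)$ of drift at most $\eta_M$, a cost $c$ and an arbitrary rule $w$. Take the $(1/m)$-walk of Lemma 2.

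**Step 1: A witness for the jump.** For states $a,b$, choose $h(a,b)\in\mathcal C$ with $h(b,a)=-h(a,b)$ and
$$h(a,b)^\top(f(b)-f(a))=\|f(b)-f(a)\|.$$
Put $h=h(Z_{-1},Z_0)$, and let $n\le m/R$ be given by Lemma 3. Applying (7) forward from time $0$ and backward from time $-1$,
$$\mathbb E\,h^\top(f_n-f_{-n-1})\ge\mathbb E\|f_0-f_{-1}\|-\frac{2n}m\ge\mathbb E\|Y-X\|-\frac1M.\tag{8}$$

**Step 2: Clients on a tree.** Label the vertices of the infinite $M$-regular tree by states $L_x\in\Omega$. One vertex receives a stationary label, and labels propagate outward along the edges by independent transitions of $P^{2n+1}$. By reversibility, the law of the labeling does not depend on the starting vertex. It is therefore invariant under tree automorphisms.

Define the polytopes
$$K_r(v)=\operatorname{conv}\{f(L_x):\operatorname{dist}(x,v)\le r\},\qquad S_v=\frac1M\sum_{r=1}^MK_r(v),$$
where the sum is a Minkowski sum. Only finitely many polytopes can occur as $S_v$.

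Let $u,v$ be adjacent. Then $K_r(u)\subseteq K_{r+1}(v)$. Given $\frac1M\sum_ry_r\in S_u$ with $y_r\in K_r(u)$, replacing $y_M$ by $f(L_v)\in K_1(v)$ gives a point of $S_v$. By symmetry, $d_H(S_u,S_v)\le1/M$.

**Step 3: No decision favors a given branch.** Let $w_v=w(c,S_v)$. Write
$$w_v=\sum_{\operatorname{dist}(x,v)\le M}p_v(x)f(L_x),$$
where $p_v$ is the unique probability vector of least Euclidean norm with this property. This choice commutes with tree automorphisms. Hence the $M$ branches at $v$ have the same expected $p_v$-mass. Writing $\alpha_v$ for the mass of the branch containing $u$, we get $\mathbb E\alpha_v\le1/M$.

**Step 4: The witness is nearly constant on each side of the edge.** Fix the edge $uv$. Realize the labeling by setting $L_u=Z_{-n-1}$ and $L_v=Z_n$, and then propagating outward with fresh randomness.

Let $x$ lie on the side of $v$, at distance $r\le M$ from $v$. Then $(h,L_v,L_x)$ has the law of $(h,Z_n,Z_t)$ with $t=n+r(2n+1)\le Rn$. There are $\sum_{r=0}^M(M-1)^r\le M^M$ such vertices. Let $\beta_v$ be the maximum of $|h^\top(f(L_x)-f(L_v))|$ over them. By Lemma 3,
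$$\mathbb E\beta_v^2\le M^M\cdot3/J=M^{-2}.$$

Splitting the sum in Step 3 according to the side of the edge gives
$$\mathbb E\,|h^\top(w_v-f(L_v))|\le\mathbb E(\alpha_v+\beta_v)\le2/M.$$
The time reversal $t\mapsto-1-t$ exchanges $u$ with $v$ and $h$ with $-h$, so the same bound holds at $u$.

**Combining.** Together with (8), these bounds give
$$\mathbb E\|w_v-w_u\|\ge\mathbb E\,h^\top(w_v-w_u)\ge\mathbb E\|Y-X\|-5/M.$$
Some realization yields two clients with heterogeneity at most $1/M$ and at least this decision gap. Taking the supremum over geometries and pairs proves (2).

Finally, (1) with $\eta=\sqrt\delta$ and $\delta\to0$, together with (2) as $M\to\infty$, gives $\omega_\lambda(0+)=\Lambda(0+)$. ∎

### A.4 Proof of Theorem 2: Universality

The operator used for (1) is only approximately monotone. Exact monotonicity requires control of rare large jumps, which we obtain by a time change.

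**Lemma 4 (Rare jumps).** *Let $\varepsilon=4(\Lambda(\eta)+\eta)$. Every exchangeable pair in $G\in\mathcal G$ has drift at least $\eta\,\mathbb P(\|Y-X\|>\varepsilon)$.*

*Proof.* Let $q$ be the joint law and $\pi$ its marginal. Put
$$a(x)=\sum_{y:\|y-x\|>\varepsilon}q(x,y),\qquad p=\sum_xa(x).$$
Suppose, for a contradiction, that $p>0$ and the drift is $\eta'p$ with $\eta'<\eta$.

For $\tau>0$, consider the continuous-time chain $(X_t)$ on the support of $\pi$ with jump rates $q(x,y)/(a(x)+\tau\pi(x))$. It is reversible with respect to $(a+\tau\pi)/(p+\tau)$, and we start it from that law. Its infinitesimal drift
$$b(x)=\frac{\sum_yq(x,y)(y-x)}{a(x)+\tau\pi(x)}$$
satisfies $\mathbb E\|b(X_t)\|=\eta'p/(p+\tau)\le\eta'$.

The process $X_t-\int_0^tb(X_s)\,ds$ is a martingale. So every stopping time $\zeta\le1$ satisfies
$$\mathbb E\big\|\mathbb E[X_1\mid\mathcal F_\zeta]-X_\zeta\big\|\le\eta'.$$
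Taking $\zeta=0$ shows that the exchangeable pair $(X_0,X_1)$ has drift at most $\eta'$, so $\mathbb E\|X_1-X_0\|\le\Lambda(\eta)$. For general $\zeta$, Jensen's inequality now gives
$$\mathbb E\|X_\zeta-X_0\|\le\Lambda(\eta)+\eta'.\tag{9}$$

Let $N$ count the jumps larger than $\varepsilon$ during $[0,1]$. Then $\mathbb EN=p/(p+\tau)$. Such jumps occur at rate at most $1$ from every state, so the strong Markov property at the first one gives $\mathbb EN\le2\,\mathbb P(N\ge1)$.

Let $\zeta$ be the first time that $\|X_t-X_0\|\ge\varepsilon/2$, capped at $1$. This distance is reached whenever $N\ge1$. Thus (9) implies
$$\frac\varepsilon4\cdot\frac p{p+\tau}\le\Lambda(\eta)+\eta'.$$
Letting $\tau\to0$ contradicts $\eta'<\eta$. ∎

Apply Lemma 1 with $g(r)=\eta\,\mathbf 1\{r>\varepsilon\}$ and $\tau=1/5$. The resulting operator $T_\eta$ is continuous and monotone, and
$$\|x-y\|>5(\Lambda(\eta)+\eta)\quad\Longrightarrow\quad(T_\eta(x)-T_\eta(y))^\top(x-y)\ge5\eta/2.$$
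When $H\le\lambda\eta/2$, the right side of (4) is at most $2\eta$. This proves (5).

Conditions 1 and 2 are equivalent by Theorem 1, and condition 3 implies condition 1 by (4). Under condition 2, take $T=\sum_{j\ge1}2^{-j}T_{2^{-j}}$. It is continuous and monotone, with values in $\mathcal C$. It satisfies condition 3 with $\rho(\varepsilon)=4^{-j}$, where $j$ is the first index with $5(\Lambda(2^{-j})+2^{-j})<\varepsilon$. ∎

### A.5 Proof of Theorem 3: Tame Costs

We use three standard facts.

- Definable families of sets are closed under first-order constructions.
- In a definable family of subsets of $\mathbb R$, the number of connected components is bounded [16, Ch. 3].
- A definable family $\mathcal B$ has finite VC dimension [16, Ch. 5]. Hence, for each $\gamma>0$, there is $N$ such that for every finitely supported probability $\mu$, the family has a $\gamma$-net of size at most $N$ in the pseudometric $\mu(B\triangle B')$ [19].

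We view points of a simplex as measures and write $\|\mu\|_{\mathcal A}=\sup_{A\in\mathcal A}|\mu(A)|$. Indicators of sets are test vectors.

**Lemma 5 (Walks on definable families).** *For every definable family $\mathcal A$ of subsets of $\mathbb R^k$ and every $\varepsilon\in(0,1]$, there is $\theta>0$ such that every $\theta$-walk in the simplex on any finite subset of $\mathbb R^k$ has $\mathbb E\|f_1-f_0\|_{\mathcal A}\le\varepsilon$.*

To deduce the theorem, let $\mathcal A$ consist of the sets $\{z:\varphi(a,z)>t\}$. Integrating over $t\in[0,1]$ shows $\|\cdot\|\le\|\cdot\|_{\mathcal A}$. Lemma 2 with $m\ge1/\theta$ then gives $\Lambda(\eta)\le\varepsilon+m\eta$, so $\Lambda(0+)=0$.

*Proof of Lemma 5.* We use induction on $k$. The case $k=0$ is trivial. For $k\ge1$, write points as $(x,y)\in\mathbb R^{k-1}\times\mathbb R$.

**Step 1: Reduction to upper sets.** For $A\in\mathcal A$, let $A^{(j)}$ be the set of $(x,y)$ for which there are $y_1<\dots<y_j\le y$ with $(x,y_i)\in A$ exactly when $i$ is odd. These sets are upward closed in $y$, and they are empty once $j$ exceeds a bound depending only on $\mathcal A$.

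The longest such sequence has odd length exactly when $(x,y)\in A$, so
$$\mathbf 1_A=\sum_{j\ge1}(-1)^{j-1}\mathbf 1_{A^{(j)}}.$$
It therefore suffices to treat a definable family $\mathcal U$ of upward closed sets.

**Step 2: Parameters.** Fix an integer $D\ge6/\varepsilon$ and put $\gamma=\varepsilon/(15\,D!\,D^2)$. For $U_1,\dots,U_D\in\mathcal U$, the fibers over any $x$ are totally ordered by inclusion. For a permutation $\sigma$, let $B_\sigma$ be the set of $(x,y)$ such that $\sigma$ is the lexicographically first permutation listing the fibers over $x$ in increasing order. The sets $B_\sigma$ partition $\mathbb R^k$, and membership in them depends only on $x$.

Let $\mathcal B$ be the definable family of all such sets together with $\emptyset$, and let $\mathcal B'$ be the family of their pairwise symmetric differences. Thus $\mathcal B\subseteq\mathcal B'$. Let $N$ be the net size for $\mathcal B$ at accuracy $\gamma$, and fix an integer $J\ge3N/\gamma^2$.

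Projecting a $\theta$-walk to $\mathbb R^{k-1}$ gives a $\theta$-walk. By induction, we may choose $\theta\le\varepsilon3^{-J}$ so that every $\theta$-walk satisfies
$$\mathbb E\|f_1-f_0\|_{\mathcal B'}\le\gamma/(D\,3^J).\tag{10}$$

Fix such a walk. Choose $U\in\mathcal U$ attaining $\|f_0-f_{-1}\|_{\mathcal U}$, and a $\gamma$-net $\mathcal N\subseteq\mathcal B$ of size at most $N$ for the measure $f_0$. Both are functions of $(Z_{-1},Z_0)$. Apply Lemma 3 with $R=3$ to the indicators of $U\cap B$ for $B\in\mathcal N$, padded with zeros if necessary. It gives $n\le3^{J-1}$ with
$$\mathbb E\max_{B\in\mathcal N}|(f_{2n+1}-f_n)(U\cap B)|\le\gamma.\tag{11}$$

**Step 3: A star.** Take $D$ copies $(Z^i_{-1},\dots,Z^i_n)$ of the chain that share their last state and are conditionally independent given it. Let $\mu_0$ be the value of $f$ at this center. Let $\mu_i=f(Z^i_{-1})$, and let $U_i,\mathcal N_i$ be the set and net of arm $i$. By Jensen's inequality and (7),
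$$\mathbb E|(\mu_i-\mu_0)(U_i)|\ge\mathbb E\|f_1-f_0\|_{\mathcal U}-n\theta.\tag{12}$$

Let $\Gamma$ be the sum of the $\mathcal B'$-seminorms of the increments of $f$ over all $D(n+1)$ edges of the star. By (10), $\mathbb E\Gamma\le\gamma$.

For $i\ne j$, follow arm $j$ to the center and then arm $i$ backward. By reversibility, this path has the law of $(Z_{-1},\dots,Z_{2n+1})$. Hence (11) applies to $\mu_i-\mu_0$, with $U_j$ and $\mathcal N_j$. Each $B\in\mathcal B$ has some $B'\in\mathcal N_j$ with $f(Z_0^j)(B\triangle B')\le\gamma$. Both $\mu_i(B\triangle B')$ and $\mu_0(B\triangle B')$ are then at most $\gamma+\Gamma$. Consequently,
$$\xi_{ij}:=\sup_{B\in\mathcal B}|(\mu_i-\mu_0)(U_j\cap B)|\quad\text{satisfies}\quad\mathbb E\xi_{ij}\le5\gamma.$$
Put $\xi=\Gamma+\sum_{i\ne j}\xi_{ij}$, so that $\mathbb E\xi\le5D^2\gamma$.

**Step 4: Each arm is bracketed by the others.** Consider the partition $(B_\sigma)$ defined by $U_1,\dots,U_D$. Fix $\sigma$, and put
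$$p_0=0,\qquad p_r=\mu_0(U_{\sigma(r)}\cap B_\sigma)\ \ (1\le r\le D),\qquad p_{D+1}=\mu_0(B_\sigma).$$
Inside $B_\sigma$, the sets $U_{\sigma(r)}$ increase with $r$. For $i=\sigma(r)$, compare $U_i$ with its two neighbors in this order, using $\emptyset$ and $B_\sigma$ at the ends. This gives
$$p_{r-1}-\xi\le\mu_i(U_i\cap B_\sigma)\le p_{r+1}+\xi.$$
Thus $|(\mu_i-\mu_0)(U_i\cap B_\sigma)|\le p_{r+1}-p_{r-1}+\xi$. Summing over $r$ and then over $\sigma$,
$$\sum_{i=1}^D|(\mu_i-\mu_0)(U_i)|\le2+D!\,D\,\xi.$$
Taking expectations and using (12),
$$\mathbb E\|f_1-f_0\|_{\mathcal U}\le2/D+5\,D!\,D^2\gamma+n\theta\le\varepsilon.\qquad∎$$

### A.6 Proof of Proposition 2: Energy Scheduling

**(a)** The vector $-T(w)$ is nondecreasing with entries in $[0,1]$, so $T(w)\in\mathcal C$. Let $F$ and $\tilde F$ be the piecewise linear interpolations on $[0,d]$ of the cumulative sums of $w$ and $w'$. Put $\Delta=F-\tilde F$, which vanishes at $0$ and $d$.

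Since $T(w)_j=-\int_{j-1}^jF(s)^2\,ds$, integration by parts gives
$$(T(w)-T(w'))^\top(w-w')=-\int(F+\tilde F)\,\Delta\,d\Delta=\frac12\int\Delta^2\,d(F+\tilde F).$$
Both $F$ and $\tilde F$ are nondecreasing, so this Cramér–von Mises integral is at least
$$\frac12\int\Delta^2\,|d\Delta|\ge\frac13\max|\Delta|^3.$$
Now apply (4).

**(b)** Suppose the claim fails. Let $u_A$ be uniform on $A$, let $u=u_I$, and let $e_j$ be the unit vectors. Choose $i$ maximizing $\Psi((2u+e_i)/3)$. For a dyadic interval $A$ of length $2^{n-t}$, set
$$z_A=\tfrac13\big(u+(1-t/n)e_i+(t/n)u+u_A\big).$$
Then $z_I=(2u+e_i)/3$ and $z_{\{j\}}=(2u+e_j)/3$.

Fix $A$ with $t<n$ and write $z=z_A$. The points attached to the two halves of $A$ have the form $z\pm a+b$, where $\|a\|=1/6$ and $b=(u-e_i)/(3n)$. Note that $\|b\|\le1/(3n)\le1/12$. The points $z\pm a$ and $z-b$ lie in $W$.

Choose the sign of $a$ so that $\Psi$ increases strictly along $S=[z,z+a]$. The minimizer on $S$ is then $z$. The segment
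$$S'=\{z+\alpha a+(2\alpha-1)b:0\le\alpha\le1\}\subset W$$
is within Hausdorff distance $1/(3n)$ of $S$. Its points with $\alpha\ge1/2$ are at distance at least $\alpha/6-(2\alpha-1)/12=1/12$ from $z$. So its minimizer has $\alpha<1/2$, and strict convexity gives
$$\Psi(z+a+b)>\Psi(z+a/2)>\Psi(z).$$

Thus $\Psi$ increases from $A$ to one of its halves. After $n$ steps we reach $\Psi(z_{\{j\}})>\Psi(z_I)$ for some $j$, contradicting the choice of $i$. ∎

### A.7 Proof of Proposition 3: Facility Location

**VC dimension.** Suppose five vertices are shattered. They lie within distance $m$ of some vertex $o$. The ball of radius $3m$ around $o$ induces a tree. In that tree, every set $A_{uv}$ meeting the five vertices is a ball intersected with one side of an edge.

Let $a,b$ be a farthest pair among the five in the tree metric, and call the others $x,y,z$. In a tree, a ball containing a farthest pair of a set contains the whole set. Root the tree at $a$. A set $A_{uv}$ containing $a$ and $b$ therefore omits exactly those of the five vertices that lie below one edge. Such omitted sets are nested or disjoint, so $\{x,y\}$ and $\{y,z\}$ cannot both occur. This contradicts shattering.

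**The exchangeable pair.** For every degree $\kappa\ge3$ there are finite connected $\kappa$-regular graphs of arbitrarily large girth [20]. Let $\nu_r(v)$ be uniform on the sphere of radius $r$ around $v$, and put $\mu_v=\frac1m\sum_{r=1}^m\nu_r(v)$. For a uniform ordered edge $(u,v)$, the pair $(\mu_u,\mu_v)$ is exchangeable.

For $1\le r\le m$, the average of $\nu_r(v)$ over the neighbors $v$ of $u$ is $\frac{\kappa-1}\kappa\nu_{r+1}(u)+\frac1\kappa\nu_{r-1}(u)$. Hence
$$\mathbb E[\mu_v\mid u]-\mu_u=\frac1m\Big(\frac{\kappa-1}\kappa\big(\nu_{m+1}(u)-\nu_1(u)\big)+\frac1\kappa\big(\nu_0(u)-\nu_m(u)\big)\Big)\in\frac1m(W-W).$$
So the drift is at most $1/m$, while $\mu_v(A_{uv})-\mu_u(A_{uv})=1-2/\kappa$. Letting $m$ and $\kappa$ grow gives $\Lambda(0+)=1$.

In a class of unbounded VC dimension, place the same pair on a sufficiently large shattered set. The drift still lies in $\frac1m(W-W)$, and every set $A_{uv}$ is realized. The same conclusion follows. ∎
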